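\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{Lipschitz analysis of collective and sequential matrix frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square roots of the outcome probabilities of a quantum measurement form the analysis map $\alpha$ of a matrix frame. On pure states $\alpha$ can be bi-Lipschitz for the Bures distance. Balan and Dock showed that this is impossible for states of rank at most $r$ once $r\geq2$. We determine what is needed to restore stability. When $t$ copies are measured jointly, the optimal H\"older exponent of a finite frame is $2$ for $t<r$ and $2-2^{2-r}$ for $t\geq r$. For $r\geq3$, no measurement on a bounded number of copies is lower Lipschitz. In contrast, we construct one measurement that decides for itself when to stop, uses $O(r^{3/2})$ copies on average, and is bi-Lipschitz on all states of rank at most $r$, with an absolute lower bound in every dimension. For uniform local bounds the optimal mean number of copies is $\Theta(r)$. A variant extracts half of the quantum Fisher information per copy, to within any $\eps>0$, at every state and in every direction, and one half is optimal. The constructions rest on a stopping rule for Young diagrams that consumes exactly $\rank\rho+1$ copies of the state $\rho$ on average.
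\end{abstract}

\section{Introduction}
Let $2\leq r\leq n$, and equip complex matrices with the inner product $\langle z,w\rangle=\tr(z^*w)$ and the Schatten norms $\|\cdot\|_p$. We write
$\St_r=\{zz^*: z\in\C^{n\times r},\ \|z\|_2=1\}$
for the set of states of rank at most $r$. It is the unit sphere of $\C^{n\times r}/U(r)$. For positive semidefinite matrices $\rho=xx^*$ and $\sigma=yy^*$, with factors of any common size, put
\[
D(\rho,\sigma)=\min_{U\text{ unitary}}\|x-yU\|_2,\qquad \Theta(\rho,\sigma)=\|\rho^{1/2}-\sigma^{1/2}\|_2^2 .
\]
The Bures distance $D$ does not depend on the factors, and a minimizer may be chosen with $x^*yU\geq0$. One has
\begin{equation}\label{eq:BD}
\tfrac12\Theta(\rho,\sigma)\leq D(\rho,\sigma)^2\leq\Theta(\rho,\sigma)\leq\|\rho-\sigma\|_1 .
\end{equation}
The first two inequalities are in \cite{BD} (see also \cite{AY}), and the third is in \cite{PS}. A family of positive semidefinite matrices $E_j$ with sum $I$ has the analysis maps $\beta_j(\rho)=\tr(E_j\rho)$ and $\alpha_j=\beta_j^{1/2}$. Thus $H(\rho,\sigma):=\|\alpha(\rho)-\alpha(\sigma)\|_2$ is the Hellinger distance between two outcome distributions. The stability of $\alpha$ is measured by the squared Lipschitz constants
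\begin{equation}\label{eq:A0}
A_0=\inf_{\rho\neq\sigma\in\St_r}\frac{H(\rho,\sigma)^2}{D(\rho,\sigma)^2},\qquad
B_0=\sup_{\rho\neq\sigma\in\St_r}\frac{H(\rho,\sigma)^2}{D(\rho,\sigma)^2}.
\end{equation}

In classical phase retrieval, where the rank is one, injectivity implies $A_0>0$ \cite{BZ}. Balan and Dock \cite{BD} proved that $A_0=0$ for every frame of this kind when $r\geq2$. Their result leaves open whether a more general measurement can preserve the Bures geometry of impure states.

The known positive answers cover special classes of states. On pure states, projective $3$-designs retain a fixed fraction of the quantum Fisher information \cite{ZC} and give global Hellinger bounds \cite{YXZ}. The Fisher bound extends to approximately low rank states, with a constant depending on their conditioning \cite{ZC}. For a qubit, Zhu and Hayashi \cite{ZH} found measurements on two copies whose Fisher information is proportional to the quantum Fisher information at every state. They expected such Fisher symmetry to fail in general for $n\geq3$. On many copies, half of the quantum Fisher information is attained asymptotically at each fixed state \cite{PSW,PSTW}, at a rate that depends on its smallest nonzero eigenvalue. For single copies one has H\"older stability (see \cite{CI}), and the resulting loss in tomography can be reduced by adapting the measurement to earlier data \cite{CHLLS}. To our knowledge, no single measurement of finite mean cost was known to have $A_0>0$, even for $n=r=3$.

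We study measurements that act on several copies, whose number may be decided during the measurement. Our results are as follows.
\begin{itemize}
\item In Section \ref{sec:fixed}, Theorem \ref{thm:holder} finds the best exponent in $H\geq cD^\gamma$ for finite frames on $t$ copies. It is $\gamma=2$ for $t<r$ and $\gamma=2-2^{2-r}$ for $t\geq r$. Theorem \ref{thm:nogo} shows that $A_0=0$ for every measurement on boundedly many copies when $r\geq3$. It also confirms the expectation of \cite{ZH} for finite measurements meant to work at all states, on any number of copies and even up to a constant factor.
\item In Section \ref{sec:clock}, Theorem \ref{thm:clock} gives a quantum analogue of Kac's return time formula. It is a stopping rule whose mean duration depends only on the rank, and whose tail detects arbitrarily small eigenvalues.
\item In Section \ref{sec:lip}, Theorem \ref{thm:global} constructs a measurement with $A_0\geq2^{-18}$ whose mean number of copies, and hence $B_0$, is $O(r^{3/2})$ in every dimension. Theorem \ref{thm:local} shows that uniform local bounds cost $\Theta(r)$ copies. Theorem \ref{thm:fisher} gives measurements that are arbitrarily close to Fisher symmetric at all states of all ranks.
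\end{itemize}

These statements have a direct statistical meaning. Two nearby states can be distinguished with order $D^{-2}$ copies by a measurement designed for that pair \cite{FC}. A fixed measurement needs order $H^{-2}$ repetitions. So $A_0>0$ says that one apparatus, run repeatedly and never retuned, has the optimal scaling for all pairs at all distances. For a qutrit, any finite measurement on a fixed number of copies needs at least order $D^{-3}$ repetitions for some pairs. The measurement of Theorem \ref{thm:global} always needs $O(D^{-2})$.

Throughout, eigenvalues are listed as $p_1\geq p_2\geq\cdots$, a vector $p$ is identified with $\diag(p)$, and $\E_U$ is the Haar average. The symbol $\lesssim$ hides constants depending only on $r$. Constants called $C$ may also depend on the frame.

\section{Relevant frames and Lipschitz constants}\label{sec:frames}
\begin{definition}
A \emph{frame of degree $t$} is a finite family of operators $E_j\geq0$ on $(\C^n)^{\otimes t}$ with sum $I$. A \emph{sequential frame} is a family of operators $E_j\geq0$ on $(\C^n)^{\otimes t_j}$, with finitely many of each degree $t_j\geq1$, such that
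\[
R_t:=I-\sum_{j:\,t_j\leq t}E_j\otimes I^{\otimes(t-t_j)}\geq0\qquad(t\geq1).
\]
We put $R_0=1$, $\beta_j(\rho)=\tr(E_j\rho^{\otimes t_j})$ and $\alpha_j=\beta_j^{1/2}$, and we define $H$, $A_0$, $B_0$ as before. The \emph{cost} is
\[
\tau(\rho)=\sum_{t\geq0}\tr(R_t\rho^{\otimes t}),\qquad \tau_r=\sup_{\rho\in\St_r}\tau(\rho).
\]
\end{definition}
Consider a procedure that takes copies one at a time, makes a measurement with finitely many outcomes on everything it holds, and decides from its record whether to continue. It defines a sequential frame. The index $j$ is the final record, $R_t$ is the effect of asking for more than $t$ copies, and $\tau(\rho)$ is the mean number of copies used. If $\tau(\rho)<\infty$, then $\sum_j\beta_j(\rho)=1$ and $\tau(\rho)=\sum_jt_j\beta_j(\rho)$.

\begin{definition}
Let $\rho=zz^*\in\St_r$, where $z\in\C^{n\times k}$ has rank $k$. For $\Re\langle z,w\rangle=0$, let $\partial_w$ be the derivative in the direction $zw^*+wz^*$, and put
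\[
F_z(w)=\sum_{j:\,\beta_j(\rho)>0}\frac{(\partial_w\beta_j)^2}{4\beta_j(\rho)} .
\]
Call $w$ \emph{horizontal} if $z^*w$ is Hermitian and traceless. Let $\hat A(\rho)$ and $\hat B(\rho)$ be the infimum and supremum of $F_z$ over horizontal unit vectors, and let
\[
A_1(\rho)=\liminf_{\sigma\to\rho,\ \sigma\in\St_r}\frac{H(\rho,\sigma)^2}{D(\rho,\sigma)^2}.
\]
\end{definition}
The value $F_z(w)$ depends only on the horizontal part of $w$, whose norm is the Bures length of the tangent vector \cite{BD}. Hence $\hat A$ and $\hat B$ are the extreme eigenvalues of the Fisher information relative to the quantum Fisher information, on the manifold of states of rank $k$. The constant $A_1$ also takes account of perturbations that raise the rank. By the Cauchy--Schwarz inequality, merging outcomes increases neither $H$ nor $F_z$.

The cost controls all the upper bounds. Part (ii) below is a sequential version of an argument of Gill and Massar \cite{GM}.
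\begin{proposition}\label{prop:upper}
Every sequential frame with $\tau_r<\infty$ has the following properties.
\begin{enumerate}[(i)]
\item $H(\rho,\sigma)^2\leq\sqrt{\tau(\rho)\tau(\sigma)}\,D(\rho,\sigma)^2$. In particular $B_0\leq\tau_r$.
\item If $\langle z,w\rangle=0$, then $F_z(w)+F_z(iw)\leq\tau(\rho)\|w\|_2^2$. In particular $\hat B\leq\tau$.
\item For each $k\leq r$, the infimum of $\hat A/\tau$ over the states of rank $k$ is at most $\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{pf:upper}. \end{proof}

Our building block is a finite version of Hayashi's pure state measurement \cite{Hay}, applied to a random purification as in \cite{PSTW}. Part (i) of the next proposition is a form of the moment bound of \cite{PSTW}. A Gaussian joint measurement is also used in \cite{NZ}.
\begin{proposition}\label{prop:block}
For $N\geq1$ and $1\leq k\leq n$ there is a frame $\M_{N,k}$ of degree $N$ with the following properties for all $\rho,\sigma\in\St_k$.
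\begin{enumerate}[(i)]
\item For each Hermitian $O$ there is a real function $Z_O$ of the outcome, independent of $\rho$, with mean $N\tr(O\rho)$ and variance at most $2N\tr(O^2\rho)+k\|O\|_2^2$.
\item With $\xi=k/(2N)$ and $\Theta_\xi=\Theta(\rho+\xi I,\sigma+\xi I)$,
\[
H(\rho,\sigma)^2\geq\frac{N\Theta_\xi}{8+N\Theta_\xi}.
\]
\item If $N\geq2$ and $\rho$ has rank $k$, then
\[
\frac{N}{2(1+k/(Np_k))}\leq\hat A(\rho)\leq\hat B(\rho)\leq\frac N2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof} See \ref{pf:block}. \end{proof}

\section{H\"older exponents for frames of fixed degree}\label{sec:fixed}
A joint measurement on $k$ copies can have outcomes that never occur for states of rank less than $k$. This improves the stability of $\alpha$ near a drop in rank, by an amount that can be computed exactly.
\begin{theorem}\label{thm:holder}
Let $\gamma=2$ if $t<r$, and let $\gamma=2-2^{2-r}$ if $t\geq r$.
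\begin{enumerate}[(i)]
\item There is a frame of degree $t$ with $H\geq c_rD^\gamma$ on $\St_r$, where $c_r>0$ depends only on $r$.
\item For every frame of degree $t$ there is a sequence of pairs of distinct states in $\St_r$ with $D\to0$ and $H\leq CD^\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:holder}. \end{proof}
\begin{remark}
For $r=2,3,4,\dots$ the best exponents are $1,\frac32,\frac74,\dots$, and copies beyond the $r$th do not improve them. The extremal spectra are proportional to $(1,\eps,\eps^2,\eps^4,\dots,\eps^{2^{r-2}})$. Such states approach all the strata of lower rank at once, at different speeds.
\end{remark}
The failure of the Lipschitz bound is not caused by the finiteness of the frame. For a general positive operator valued measure (POVM), define $H$ and $F_z$ using the densities of the outcome distributions.
\begin{theorem}\label{thm:nogo}
Let $r\geq3$.
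\begin{enumerate}[(i)]
\item Every POVM on $(\C^n)^{\otimes t}$ has $A_0=0$ and $\inf_{\rank\rho=r}\hat A(\rho)=0$. The same holds if $t$ is first drawn from a fixed distribution with finite mean.
\item There is no frame of degree $t$ and constant $K$ such that $0<\hat B(\rho)\leq K\hat A(\rho)$ at all states of rank $r$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:nogo}. \end{proof}
For $r\geq3$, a stable measurement of finite cost must therefore use an unbounded number of copies, and that number must depend on what it observes.

\section{A stopping rule on Young's lattice}\label{sec:clock}
Draw independent letters from a distribution with $k$ atoms, and wait for the first letter to recur. The mean waiting time is $\sum_ip_i\cdot p_i^{-1}=k$. This is an instance of Kac's formula \cite{Kac}, and it is used for unbiased estimation in \cite{MS}. The rule reaches time $1/p_i$ with probability at least of order $p_i$, at a cost that does not depend on how small $p_i$ is. For an unknown quantum state we cannot read the letters, because we do not know the eigenbasis. We will obtain the same behavior from Young diagrams.

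We recall some standard facts; see \cite{Ful,OW}. Schur--Weyl duality gives
\begin{equation}\label{eq:SW}
(\C^n)^{\otimes t}=\bigoplus_\lambda V_\lambda\otimes W_\lambda,\qquad \rho^{\otimes t}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes I .
\end{equation}
Here $\lambda$ runs over diagrams with $|\lambda|=t$ boxes and $\ell(\lambda)\leq n$ rows. The trace of $\pi_\lambda(\rho)$ is the Schur polynomial $s_\lambda(p)$ of the spectrum, and $\dim W_\lambda$ is the number of standard tableaux of shape $\lambda$. Suppose that after each new copy we measure the label $\lambda$ on all copies received so far, as in streaming weak Schur sampling \cite{CM}. These projective measurements commute. They produce diagrams $\lambda^1\nearrow\lambda^2\nearrow\cdots$, where $\nearrow$ means adding one box, and each path of length $t$ has probability $s_{\lambda^t}(p)$. This is also the law of the shapes produced by Robinson--Schensted row insertion of independent letters with distribution $p$, for any ordering of the alphabet.

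\begin{definition}\label{def:clock}
Fix an integer $L\geq1$. Let $a(\lambda)$ be the number of standard tableaux of shape $\lambda$ whose largest entry lies in the first $L$ columns, with $a(\emptyset)=1$. Let $b(\lambda)=\sum_{\mu\nearrow\lambda}a(\mu)$. At step $t$, the \emph{$L$-column rule} takes a copy and measures $\lambda^t$. It then passes the step with probability $a(\lambda^t)/b(\lambda^t)$, where $0/0=0$, and otherwise stops. We write $S$ for the number of steps passed, so that $S+1$ copies are used.
\end{definition}

\begin{theorem}\label{thm:clock}
One has $a\leq b$, so the rule is well defined. Let $\rho$ have rank $k$.
\begin{enumerate}[(i)]
\item $\E S=Lk$.
\item Let $\theta>0$ and suppose that $m=\sum_{i:\,p_i\leq\theta}p_i$ is positive. Then
\[
\Prob\Big(S>\frac1{30}\min\Big\{\frac L\theta,\frac{L^2}m\Big\}\Big)\geq\frac m2 .
\]
\item Let $L=1$ and $g_j(t)=\Prob(S\geq t,\ \ell(\lambda^t)=j)$. Then $\sum_{t\geq1}g_j(t)=1$ for $1\leq j\leq k$, and $\sum_{t\leq u}g_k(t)\leq up_k$ for all $u>0$.
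\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:clock}. \end{proof}

\section{Lipschitz bounds for sequential frames}\label{sec:lip}
We use the stopping rule to choose the size of a block of fresh copies. This gives our main result.
\begin{theorem}\label{thm:global}
Run the $L$-column rule with $L=\lceil\sqrt r\,\rceil$, and then apply $\M_{S,r}$ to $S$ fresh copies. The resulting sequential frame has cost $\tau(\rho)=2L\rank\rho+1$, and for all $\rho,\sigma\in\St_r$,
\[
2^{-18}\,D(\rho,\sigma)^2\leq\|\alpha(\rho)-\alpha(\sigma)\|_2^2\leq(2Lr+1)\,D(\rho,\sigma)^2 .
\]
\end{theorem}
\begin{proof} See \ref{pf:global}. \end{proof}
The cost must grow with the rank. For the local bounds we can determine its order, using a frame that needs no prior bound on the rank.
\begin{theorem}\label{thm:local}
\leavevmode
\begin{enumerate}[(i)]
\item In every dimension there is a sequential frame with $\tau(\rho)=2\rank\rho+1$, $\hat A(\rho)\geq\frac13$ and $A_1(\rho)\geq\frac13$ at every state $\rho$, where $A_1$ is taken with $r=n$.
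\item Every sequential frame satisfies $\tau_r\geq(r-1)\inf_{\rho\in\St_r}A_1(\rho)\geq(r-1)A_0$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:local}. \end{proof}
Finally, the Fisher symmetry excluded by Theorem \ref{thm:nogo} can be achieved to any accuracy by a sequential frame.
\begin{theorem}\label{thm:fisher}
For every $\eps>0$ and every $n$ there is a sequential frame whose cost $\tau(\rho)$ is finite and depends only on $\eps$ and $\rank\rho$, and which satisfies
\[
\big(\tfrac12-\eps\big)\tau(\rho)\leq\hat A(\rho)\leq\hat B(\rho)\leq\big(\tfrac12+\eps\big)\tau(\rho)
\]
at every state $\rho$. The constant $\frac12$ in the lower bound cannot be increased, even on the states of one given rank.
\end{theorem}
\begin{proof} See \ref{pf:fisher}. \end{proof}

\section{Conclusion}
The instability found in \cite{BD} disappears with two copies at rank two. From rank three on, it survives any bounded number of copies. Once a stopping rule selects the number of copies, one measurement of bounded mean cost is bi-Lipschitz across all the strata of $\St_r$, with constants independent of the dimension. The H\"older exponent for finite frames, the order of the local cost and the Fisher efficiency $\frac12$ are optimal. We have not determined the optimal order of the global cost: the infimum of $\tau_r/A_0$ lies between $r-1$ and a constant times $r^{3/2}$. We have also not optimized the cost in Theorem \ref{thm:fisher}, which in our construction is exponential in the rank.

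\appendix
\section{Proofs for Section \ref{sec:frames}}
In this appendix an $n\times k$ matrix is also viewed as a vector in $\C^n\otimes\C^k$. Operators on $(\C^n)^{\otimes t}$ act on the first factors, so that $\tr(E(zz^*)^{\otimes t})=\langle z^{\otimes t},Ez^{\otimes t}\rangle$.

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}
\begin{proof}
We use the identity $\sum_{t_j=t}E_j=R_{t-1}\otimes I-R_t$.

For (i), choose factors $x,y$ with $c:=\langle x,y\rangle=1-D^2/2$. Put $u_t=\Re\langle x^{\otimes t},R_ty^{\otimes t}\rangle$. Then $u_0=1$, and $\sum_t|u_t|\leq\sqrt{\tau(\rho)\tau(\sigma)}$ by Cauchy--Schwarz. Since $\alpha_j(\rho)\alpha_j(\sigma)\geq\Re\langle x^{\otimes t_j},E_jy^{\otimes t_j}\rangle$,
\[
1-\tfrac12H^2\geq\sum_{t\geq1}(cu_{t-1}-u_t)=1-\tfrac12D^2\sum_{t\geq0}u_t .
\]

For (ii), let $d_t=d_{t-1}\otimes z+z^{\otimes(t-1)}\otimes w$, with $d_0=0$, be the derivative of $z^{\otimes t}$. For $t=t_j$,
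\[
(\partial_w\beta_j)^2+(\partial_{iw}\beta_j)^2=4|\langle z^{\otimes t},E_jd_t\rangle|^2\leq4\beta_j(\rho)\langle d_t,E_jd_t\rangle .
\]
Put $v_t=\langle d_t,R_td_t\rangle\geq0$. Because $\langle z,w\rangle=0$,
\[
\sum_{t_j=t}\langle d_t,E_jd_t\rangle=v_{t-1}-v_t+\|w\|_2^2\tr(R_{t-1}\rho^{\otimes(t-1)}).
\]
Summing over $t$ proves (ii).

For (iii), take $z=\sum_{i\leq k}\sqrt{p_i}\,e_ie_i^*$ and $w=e_2e_1^*$. The horizontal parts of $w$ and $iw$ both have squared norm $p_1/(p_1+p_2)$. By (ii), $\hat A\leq\tau(p_1+p_2)/(2p_1)$. If $k=1$ then $p_2=0$, and otherwise we let $p_2\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:block}}\label{pf:block}
We use the following result.
\begin{theorem}[\cite{TWZ}; see {\cite[Theorem 1.1]{PSTW}}]
For $N\geq1$ and $k\leq n$ there is a quantum channel that maps $(zz^*)^{\otimes N}$, for every unit $z\in\C^{n\times k}$, to the Haar average over $U\in U(k)$ of the pure state with vector $(zU)^{\otimes N}$.
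\end{theorem}
\begin{proof}[Proof of Proposition \ref{prop:block}]
By Tchakaloff's theorem \cite{BT}, there are finitely many points $y\in\C^{n\times k}$ and weights $\omega_y>0$ with the same moments, up to degree $2N+4$, as a standard complex Gaussian matrix. The operators $\omega_y|y\rangle\langle y|^{\otimes N}/N!$ sum to the projection onto the symmetric subspace. Let $\M_{N,k}$ apply the channel and then measure these operators, together with the complementary projection. For $\rho=zz^*\in\St_k$,
\[
\beta_y(\rho)=\omega_y\,\E_U|\langle zU,y\rangle|^{2N}/N! .
\]

For (i), put $Z_O=\tr(y^*Oy)-k\tr O$, $o=\tr(O\rho)$ and $v=\tr(O^2\rho)$. Condition on $U$. The first two moments of $Z_O$ can be computed with the Gaussian measure in place of the weights. Then $y=\zeta zU+g$, where $|\zeta|^2$ has the Gamma$(N+1)$ law, the phase of $\zeta$ is uniform, and $g$ is an independent standard Gaussian on $(zU)^\perp$. The three terms of
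\[
\tr(y^*Oy)=|\zeta|^2o+2\Re\langle\zeta OzU,g\rangle+\langle g,Og\rangle
\]
are uncorrelated. Their means are $(N+1)o$, $0$ and $k\tr O-o$. Their variances are $(N+1)o^2$, $2(N+1)(v-o^2)$ and $k\|O\|_2^2-2v+o^2$. So $Z_O$ has mean $No$ and variance $2Nv-No^2+k\|O\|_2^2$, whatever the value of $U$.

For (ii), suppose a statistic has variances $V,V'$ under $\rho,\sigma$, and that its two means differ by $\Delta$. Centering it at the midpoint of the means and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Delta^2\leq H^2(\Delta^2+2V+2V').
\end{equation}
Let $X=\rho+\xi I$ and $Y=\sigma+\xi I$. Following \cite{FC}, take $M>0$ with $Y=MXM$, and let $x_i,y_i$ be the diagonal entries of $X,Y$ in an eigenbasis of $M$. In that basis put $O=\diag((x_i-y_i)/(x_i+y_i))$. Then
\[
\chi:=\tr(O(X-Y))=\tr(O^2(X+Y))\geq\sum_i(\sqrt{x_i}-\sqrt{y_i})^2=\|(M-I)X^{1/2}\|_2^2\geq D(X,Y)^2 .
\]
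By (i), the statistic $Z_O$ has $\Delta=N\chi$ and $2V+2V'\leq4N\chi$. Hence $H^2\geq N\chi/(4+N\chi)$ by \eqref{eq:cs}, and $\chi\geq\Theta_\xi/2$ by \eqref{eq:BD}.

For (iii), let $w$ be a horizontal unit vector and let $P$ project onto the range of $z$. We can write $w=Oz$ with $O$ Hermitian and $(I-P)O(I-P)=0$. Then $\tr(O^2\rho)=1$ and $\|O\|_2^2\leq2\|OP\|_2^2\leq2/p_k$. The mean of $Z_O$ has derivative $2N$ in the direction $w$, and $\partial_w\beta_y=0$ wherever $\beta_y(\rho)=0$. Cauchy--Schwarz therefore gives
\[
(2N)^2\leq4F_z(w)(2N+2k/p_k),
\]
which is the lower bound. For the upper bound, revealing $U$ can only increase $F_z$. Put $\zeta=\langle y,zU\rangle$ and $\eta=\langle y,wU\rangle$. For each $U$ the Fisher form is at most
\[
\frac{N^2}{N!}\sum_y\omega_y|\zeta|^{2N-4}(\Re\,\bar\zeta\eta)^2=\frac{N^2}{N!}\cdot\frac{(N-1)!}2=\frac N2,
\]
since $\zeta$ and $\eta$ are independent standard complex Gaussians under the Gaussian measure.
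\end{proof}

\section{Proofs for Section \ref{sec:fixed}}\label{app:fixed}
To prove an obstruction we may restrict to states supported on $\C^r$, and we do so. By \eqref{eq:SW}, each outcome splits as
\[
\beta_j(\rho)=\sum_\lambda\beta_{j\lambda}(\rho),\qquad \beta_{j\lambda}(\rho)=\tr(E_{j\lambda}\pi_\lambda(\rho)),\qquad E_{j\lambda}\geq0 .
\]
We discard the pairs with $E_{j\lambda}=0$. Passing to these refined outcomes can only increase $H$ and $F_z$. Decomposing $V_\lambda$ into weight spaces gives, for $U\in U(r)$,
\begin{equation}\label{eq:weights}
\beta_{j\lambda}(UpU^*)=\sum_\mu b_{j\lambda\mu}(U)\,p^\mu,\qquad b_{j\lambda\mu}\geq0 ,
\end{equation}
where $\mu$ runs over the contents of semistandard tableaux of shape $\lambda$. By Schur's lemma,
\begin{equation}\label{eq:avg}
\E_U\beta_{j\lambda}(UpU^*)=c_{j\lambda}s_\lambda(p),\qquad c_{j\lambda}=\tr E_{j\lambda}/\dim V_\lambda>0 .
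\end{equation}
The leading coefficient $b_{j\lambda\lambda}(U)$ is real analytic and has mean $c_{j\lambda}$, so it is positive for almost every $U$. Call $U$ \emph{generic} if all the leading coefficients are positive.

\subsection{Proof of Theorem \ref{thm:holder}}\label{pf:holder}
\begin{proof}
Write $P_k=p_1\cdots p_k$, with $P_0=1$. We begin with (ii). Fix a generic $U$, take $1=p_1\geq\dots\geq p_r>0$, and put
\[
X=U(p_1,\dots,p_{r-1},0)U^*,\qquad Y=U(p_1,\dots,p_r)U^* .
\]
Let $\ell(\lambda)=k<r$. Then $\beta_{j\lambda}(X)\geq p^\lambda/C$. In a semistandard tableau the entries of row $i$ are at least $i$, so each monomial of \eqref{eq:weights} that contains $p_r$ is at most $p^\lambda p_r/p_k$. Since $p^\lambda\leq P_k$,
\[
\Big(\sqrt{\beta_{j\lambda}(Y)}-\sqrt{\beta_{j\lambda}(X)}\Big)^2\leq Cp^\lambda p_r^2/p_k^2\leq Cp_r^2P_{k-1}/p_k .
\]
If $\ell(\lambda)=r$, the same quantity is at most $CP_r$.

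When $t<r$ there are no diagrams with $r$ rows, and $p_1=\dots=p_{r-1}=1$ gives $H(X,Y)^2\leq Cp_r^2$. When $t\geq r$, take $p_k=\eps^{2^{k-2}}$ for $k\geq2$. Then $P_{k-1}/p_k=1/\eps$ for $k\geq2$, and $P_r=p_r^2/\eps$. In both cases $H(X,Y)^2\leq Cp_r^\gamma$.

The traces of $X$ and $Y$ lie in $[1,r]$ and differ by $p_r$. Since $\alpha$ is homogeneous, the normalized states also satisfy $H^2\leq Cp_r^\gamma$. Their squared distance is $2-2\sqrt{\tr X/\tr Y}\geq p_r/r$. Letting $p_r\to0$ proves (ii).

For (i), choose $k\leq\min(t,r)$ uniformly at random and test whether the first $k$ copies lie in $\wedge^k\C^n$. If they do, apply the frame $\M_{1,1}$ of the space $\wedge^k\C^n$. Put $X=\wedge^k\rho$ and $Y=\wedge^k\sigma$. By linearity and Proposition \ref{prop:block}(i),
\[
\sum_y\beta_y(X)Z_O(y)=\tr(OX),\qquad \sum_y\beta_y(X)Z_O(y)^2\leq4\|O\|_2^2\tr X,
\]
and likewise for $Y$. Taking $O=X-Y$ and using Cauchy--Schwarz gives $\|X-Y\|_2\lesssim H\sqrt{\tr X+\tr Y}$. Also $|\sqrt{\tr X}-\sqrt{\tr Y}|\lesssim H$ and $\tr X\lesssim P_k$, where $p$ is now the spectrum of $\rho$. Thus
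\begin{equation}\label{eq:minors}
\|\wedge^k\rho-\wedge^k\sigma\|_2\lesssim H(\sqrt{P_k}+H).
\end{equation}
The case $k=1$ and \eqref{eq:BD} give $D^2\lesssim H$, which settles $t<r$.

Let $t\geq r$, and let $\Lambda$ be a large constant depending on $r$. We may assume $0<\Lambda H^2\leq1/r\leq P_1$. Work in a space of dimension at most $2r$ containing both ranges, in an ordered eigenbasis of $\rho$. Then \eqref{eq:minors} compares all $k\times k$ minors of $\rho$ and $\sigma$.

Suppose that $k\leq r$ and $P_{k-1}\geq\Lambda H^2$. For $j<k$, the leading minor of $\sigma$ of order $j$ is $P_j(1+O(H/\sqrt{P_j}))$, which is positive for large $\Lambda$. For $j\leq k$, let $\sigma_j$ be the Schur complement of the leading block of order $j-1$, padded with zeros, and let $\rho_j=\diag(0,\dots,0,p_j,p_{j+1},\dots)$. The entries of $\sigma_j$ are minors of order $j$ divided by the leading minor of order $j-1$. Therefore
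\begin{equation}\label{eq:schur}
\|\sigma_j-\rho_j\|_1\lesssim\frac{H(\sqrt{P_j}+H)}{P_{j-1}}+\frac{Hp_j}{\sqrt{P_{j-1}}}\lesssim\frac{H(\sqrt{P_j}+H)}{P_{j-1}} .
\end{equation}
For $j<k$ this is $\lesssim p_jH/\sqrt{P_j}$. So the Cholesky column $y_j=\sigma_je_j/\sqrt{(\sigma_j)_{jj}}$ satisfies $\|y_j-\sqrt{p_j}e_j\|_2^2\lesssim H^2/P_{j-1}$. Now $\sigma=\sum_{j<k}y_jy_j^*+\sigma_k$, and $D^2$ is subadditive over sums, as one sees by concatenating factors. Using \eqref{eq:BD} for the last summand,
\begin{equation}\label{eq:step}
D^2\lesssim\frac{H(\sqrt{P_k}+H)}{P_{k-1}} .
\end{equation}
If $P_r\geq\Lambda H^2$, we can perform $r$ Cholesky steps. They exhaust both matrices, and so $D^2\lesssim H^2/P_{r-1}$.

Let $k\leq r$ be the largest index with $P_{k-1}\geq\Lambda H^2$, so that $k\geq2$. Either $P_k<\Lambda H^2$, or $k=r$ and $P_r\geq\Lambda H^2$. In both cases $D^2\lesssim H^2/P_{k-1}$. With $\kappa=D^4/H^2\lesssim1$, this reads $\kappa P_{k-1}\lesssim D^2$. For $2\leq j<k$, the bound \eqref{eq:step} at index $j$ reads $(\kappa P_{j-1})^2\lesssim\kappa P_j$. Starting from $\kappa\lesssim\kappa P_1$, we obtain
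\[
\kappa^{2^{r-2}}\lesssim\kappa^{2^{k-2}}\lesssim\kappa P_{k-1}\lesssim D^2 .
\]
Hence $H^2=D^4/\kappa\gtrsim(D^2)^{2-2^{2-r}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nogo}}\label{pf:nogo}
\begin{proof}
Write the POVM as an operator density with respect to its trace measure, and read sums over $j$ as integrals. Let $p$ be a probability vector with $r-1$ positive entries, and consider the horizontal unit speed curve
\[
z_\phi=U\diag(\sqrt{p_1}\cos\phi,\dots,\sqrt{p_{r-1}}\cos\phi,\sin\phi).
\]
Along it $\beta_{j\lambda}=\sum_{m=0}^tb_m\cos^{2(t-m)}\phi\,\sin^{2m}\phi$, with $b_m\geq0$ and $\sum_mb_m\leq\tr E_{j\lambda}$. Thus $\sqrt{\beta_{j\lambda}}$ is the norm of the vector $(\sqrt{b_m}\cos^{t-m}\phi\,\sin^m\phi)_m$, and $(\partial_\phi\sqrt{\beta_{j\lambda}})^2\leq t^2\tr E_{j\lambda}$. As $\phi\downarrow0$, this squared derivative tends to $0$ if $b_0>0$ and to $b_1$ if $b_0=0$.

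If $\ell(\lambda)<r$, then $b_0>0$ for almost every $U$. If $\ell(\lambda)=r$, then $\sum_jb_1$ is the coefficient of $\delta$ in $\dim W_\lambda\cdot s_\lambda(p,\delta)$. Every monomial of that coefficient contains $p_{r-1}$. By Fubini's theorem and dominated convergence,
\begin{equation}\label{eq:small}
\limsup_{\phi\downarrow0}\E_UF_{z_\phi}(\dot z_\phi)\leq C_t\,p_{r-1}.
\end{equation}
Since $r\geq3$, we can make $p_{r-1}$ arbitrarily small, so $\inf\hat A=0$. By Minkowski's inequality, the Hellinger distance between the states at $0$ and $\phi$ is at most $\int_0^\phi F_{z_u}(\dot z_u)^{1/2}du$. Their Bures distance is $2\sin(\phi/2)$. Averaging over $U$ and using \eqref{eq:small} gives $A_0=0$.

Suppose that $t$ is drawn with probabilities $q_t$ and is recorded. The Fisher form is then the $q$-average of the forms of degree $t$. By the proof of Proposition \ref{prop:upper}(ii), the form of degree $t$ is at most $t$ on horizontal unit vectors. So \eqref{eq:small} holds with right side $\sum_tq_t\min(t,C_tp_{r-1})$. This tends to $0$ with $p_{r-1}$ when $\sum_tq_tt<\infty$, which proves (i).

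For (ii), let $u_i$ be the columns of $U$, and let $\partial_{\rm rot}$ denote the derivative under rotation of the plane of $u_1,u_2$. At $UpU^*$ this tangent vector has squared Bures length $(p_1-p_2)^2/(p_1+p_2)$, which tends to $1$ as $p_1\to1$.

Suppose first that some $\beta_j$ is not constant on the pure states of $\C^r$. By analyticity there is a generic $U$ with $\beta_j>0$ and $\partial_{\rm rot}\beta_j\neq0$ at $u_1u_1^*$. Then $\hat B(UpU^*)$ stays bounded away from zero as $p_1\to1$. Since the frame is finite, \eqref{eq:small} holds for this $U$ without averaging. So $\hat A$ takes arbitrarily small values on these states.

Suppose instead that every $\beta_j$ is constant on those pure states, and take $p=(1-\eps,\frac\eps{r-1},\dots,\frac\eps{r-1})$. Each $\beta_j(UpU^*)$ is either constant in $(U,\eps)$, or equal to a constant plus $\eps^{m_j}G_j(U,\eps)$, where $m_j\geq1$ and $G_j$ is a polynomial with $G_j(\cdot,0)\not\equiv0$. Choose $U$ with all $G_j(U,0)\neq0$. For small $\eps$ we have $|\partial_{\rm rot}\beta_j|\leq C\eps|\partial_\eps\beta_j|$ for every $j$. The tangent vector $\partial_\eps$ has squared Bures length $1/(4\eps(1-\eps))$. Hence $\hat A\leq C\eps\hat B$, which proves (ii).
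\end{proof}

\section{Proofs for Section \ref{sec:clock}}
\subsection{Proof of Theorem \ref{thm:clock}}\label{pf:clock}
\begin{proof}
For $|\lambda|=1$ we have $a=b=1$. For $|\lambda|=t\geq2$, the number $b(\lambda)$ counts the standard tableaux of shape $\lambda$ in which $t-1$ lies in the first $L$ columns. Suppose that $t$ lies in those columns and $t-1$ does not. Then $t-1$ is strictly to the right of $t$, so they share neither a row nor a column. Exchanging them gives a standard tableau in which $t-1$ lies in those columns and $t$ does not. This map is injective, so $a(\lambda)\leq b(\lambda)$.

Give a path $\lambda^1\nearrow\dots\nearrow\lambda^t$ the weight $\prod_ia(\lambda^i)/b(\lambda^i)$. By induction, the total weight of the paths ending at $\lambda$ is $\frac{a(\lambda)}{b(\lambda)}\sum_{\mu\nearrow\lambda}a(\mu)=a(\lambda)$. Consequently
\begin{equation}\label{eq:kac}
\Prob(S\geq t,\ \lambda^t=\lambda)=a(\lambda)s_\lambda(p)=\Prob'(\lambda^t=\lambda,\text{ and box $t$ lies in the first $L$ columns}),
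\end{equation}
where $\Prob'$ refers to the insertion process that is never stopped.

That process has at most $k$ rows. It almost surely fills every cell in those rows, because the row lengths are nondecreasing and $\lambda^t/t\to p$ in probability. Summing \eqref{eq:kac} over $t$ and $\lambda$ therefore counts the cells of a $k\times L$ rectangle, which proves (i). For $L=1$, \eqref{eq:kac} shows that $g_j$ is the law of the time at which row $j$ first appears. Row $k$ cannot appear before the letter of probability $p_k$ has been drawn. This proves (iii).

For (ii), call a letter \emph{rare} if its probability is at most $\theta$, and order the alphabet so that the rare letters come first. Let $t$ be the integer part of $\frac1{30}\min\{L/\theta,L^2/m\}$. After $t$ insertions, the rare letters of the first row form an initial segment. By Schensted's theorem, its length is that of the longest weakly increasing subsequence of rare letters. Suppose this length is less than $L$ and letter $t+1$ is rare. Then that letter enters the first row in one of the first $L$ columns. Bumping routes move weakly to the left, so box $t+1$ also lies in the first $L$ columns.

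It remains to bound the probability of a weakly increasing rare subsequence of length $L$. Let $h_L$ be the complete homogeneous symmetric polynomial in the rare probabilities, and put $u=\frac12\min\{1/\theta,L/m\}$. Since $(1-x)^{-1}\leq e^{2x}$ on $[0,\frac12]$,
\[
u^Lh_L\leq\prod_{i\text{ rare}}(1-up_i)^{-1}\leq e^{2um}\leq e^L .
\]
By a union bound, that probability is at most
\[
\binom tLh_L\leq\Big(\frac{e^2t}{Lu}\Big)^L\leq\Big(\frac{e^2}{15}\Big)^L\leq\frac12 .
\]
Letter $t+1$ is rare with probability $m$, independently of the earlier letters. So \eqref{eq:kac} gives $\Prob(S\geq t+1)\geq m/2$.
\end{proof}

\section{Proofs for Section \ref{sec:lip}}
\subsection{Proof of Theorem \ref{thm:global}}\label{pf:global}
\begin{proof}
The frame uses $2S+1$ copies. The cost and the upper bound follow from Theorem \ref{thm:clock}(i) and Proposition \ref{prop:upper}(i).

For the lower bound we first find an eigenvalue scale at which the two states can be compared. Let $\rho=\sum_ip_iu_iu_i^*$ and $\sigma=\sum_jq_jv_jv_j^*$ be distinct, with complete orthonormal eigenbases. Then
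\[
\Theta:=\Theta(\rho,\sigma)=\sum_{i,j}d_{ij},\qquad d_{ij}=(\sqrt{p_i}-\sqrt{q_j})^2|\langle u_i,v_j\rangle|^2 .
\]
Let $\theta$ be the least number such that the pairs with $\max(p_i,q_j)\leq\theta$ contribute at least $\Theta/2$. It is a positive eigenvalue of $\rho$ or $\sigma$, and the pairs with $\max(p_i,q_j)\geq\theta$ also contribute at least $\Theta/2$. After exchanging the states if necessary,
\[
m:=\sum_{p_i\leq\theta}p_i\geq\sum_{q_j\leq\theta}q_j .
\]
Using $(\sqrt p-\sqrt q)^2\leq p+q$ and $\rank\rho\leq r$, we get
\begin{equation}\label{eq:m}
\Theta\leq4m,\qquad\theta\leq m\leq r\theta .
\end{equation}
If $\max(p,q)\geq\theta$ and $\xi>0$, then
\[
|\sqrt{p+\xi}-\sqrt{q+\xi}|=|\sqrt p-\sqrt q|\,\frac{\sqrt p+\sqrt q}{\sqrt{p+\xi}+\sqrt{q+\xi}}\geq\frac12\sqrt{\frac\theta{\theta+\xi}}\;|\sqrt p-\sqrt q| .
\]
Therefore $\Theta_\xi\geq\Theta\theta/(8(\theta+\xi))$.

Next we show that every sufficiently long block separates the states. Put $N_0=\frac1{30}\min\{L/\theta,L^2/m\}$. For $N>N_0$, \eqref{eq:m} and $L^2\geq r$ give
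\[
\frac1N\leq30m,\qquad\frac r{N^2\theta}\leq900\max\Big\{\theta,\frac{m^2}{r\theta}\Big\}\leq900m .
\]
With $\xi=r/(2N)$ it follows that
\[
N\Theta_\xi\geq\frac{\Theta}{8\big(1/N+r/(2N^2\theta)\big)}\geq\frac\Theta{3840\,m}.
\]
The last number is less than $1$ by \eqref{eq:m}. Let $H_N$ be the Hellinger distance of the two states under $\M_{N,r}$. Proposition \ref{prop:block}(ii) gives $H_N^2\geq\Theta/(34560\,m)$ for all $N>N_0$.

Finally, merge outcomes so that only $S$ and the result of the block are kept. The part of $\alpha(\rho)$ with $S=N$ is $\Prob_\rho(S=N)^{1/2}$ times the unit vector of amplitudes of $\M_{N,r}$, and likewise for $\sigma$. The two unit vectors have inner product $c=1-H_N^2/2\in[0,1]$. The squared distance from one of them to the line through the other is $1-c^2\geq H_N^2/2$. By Theorem \ref{thm:clock}(ii) and \eqref{eq:BD},
\[
H^2\geq\frac12\sum_{N>N_0}\Prob_\rho(S=N)H_N^2\geq\frac12\cdot\frac m2\cdot\frac\Theta{34560\,m}=\frac{\Theta}{138240}\geq2^{-18}D^2 .\qedhere
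\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{pf:local}
Part (i) and Theorem \ref{thm:fisher} use the same construction.
\begin{lemma}\label{lem:family}
Let $0<\eps<\frac12$ and $\nu_1,\dots,\nu_n>0$. There is a sequential frame such that, at every state of rank $k$,
\[
\tau=k+1+\sum_{j\leq k}\nu_j,\qquad\hat A\geq\big(\tfrac12-\eps\big)\nu_k,\qquad\hat B\leq\tau-\tfrac12\nu_k .
\]
\end{lemma}
\begin{proof}
Choose integers $K_j\geq\max(2,\nu_j,j/\eps^2)$, and run the $1$-column rule. After it stops, treat each passed step $t$ independently as follows. Put $j=\ell(\lambda^t)$, and with probability $\nu_j/(K_jt)$ apply $\M_{K_jt,j}$ to fresh copies. Theorem \ref{thm:clock}(i) and (iii) give the cost.

Given the record of the rule and the selected steps, the blocks are independent and their scores have mean zero. The Fisher forms therefore add:
\[
F_z=F_z^{\rm rule}+\sum_{j\leq k}\nu_j\sum_{t\geq1}g_j(t)\,\frac{F_z^{K_jt,\,j}}{K_jt},
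\]
where $F^{N,j}$ is the form of $\M_{N,j}$. Evaluate this on a horizontal unit vector. By Proposition \ref{prop:upper}(ii), the first term is at most $k+1$ and the term with index $j<k$ is at most $\nu_j$. By Proposition \ref{prop:block}(iii), the term with index $k$ is at most $\nu_k/2$. The times $t>\eps/p_k$ have $g_k$-probability at least $1-\eps$, and they satisfy $k/(K_ktp_k)\leq\eps$. So that term is at least $\frac{\nu_k}2\cdot\frac{1-\eps}{1+\eps}\geq(\frac12-\eps)\nu_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(i)]
Take $\nu_j=1$ and $\eps=\frac16$ in the lemma. Only the bound on $A_1$ remains. Let $\rho=zz^*$ have rank $k$, and let $\sigma\to\rho$ along a sequence. Choose an $n\times n$ factor $y=[z+w\mid v]$ of $\sigma$ with $[z\mid0]^*y\geq0$. Then
\[
z^*v=0,\qquad z^*w=w^*z,\qquad D^2=\|w\|_2^2+\|v\|_2^2=-2\tr(z^*w).
\]
Pass to a subsequence on which $w/D$ converges. Its limit $w_0$ is horizontal. Since $\sigma=\rho+zw^*+wz^*+O(D^2)$, the contribution to $H^2/D^2$ of any finite set of outcomes with $\beta_j(\rho)>0$ converges to the corresponding partial sum of $F_z(w_0)$.

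Suppose $\|w_0\|_2<1$. Let $P'$ project onto the top $k$ eigenvectors of $\sigma$, and let $m$ be the sum of its other eigenvalues. Then $m\to0$, and $P'$ converges to the projection onto the range of $z$. Hence
\[
m\geq\|(I-P')v\|_2^2=(1-o(1))\|v\|_2^2 .
\]
Theorem \ref{thm:clock}(ii), with $\theta=m$, eventually gives $\Prob_\sigma(S>1/(30m))\geq m/2$. Under $\rho$ the same event has probability $o(m)$, because $\E_\rho S<\infty$. So its outcomes contribute at least $(\frac12-o(1))m$ to $H^2$, and they eventually avoid any fixed finite set. Whether or not $\|w_0\|_2<1$, we conclude that
\[
\liminf H^2/D^2\geq F_z(w_0)+\tfrac12(1-\|w_0\|_2^2)\geq\tfrac13 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(ii)]
Assume $\tau_r<\infty$ and put $A=\inf_{\St_r}A_1\geq A_0$. We use the refined outcomes of Appendix \ref{app:fixed}, and set $c_\lambda=\sum_jc_{j\lambda}$. By \eqref{eq:avg}, every probability vector $p$ with at most $r$ entries satisfies
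\begin{equation}\label{eq:norm}
\sum_\lambda c_\lambda s_\lambda(p)=1,\qquad\sum_\lambda|\lambda|c_\lambda s_\lambda(p)\leq\tau_r .
\end{equation}
If $p$ has $k$ entries, all positive, define
\[
\Phi(p)=\sum_{\ell(\lambda)\leq k}c_\lambda s_{\lambda/(1)}(p),\qquad\text{where }s_{\lambda/(1)}=\sum_{\mu\nearrow\lambda}s_\mu .
\]
For $k<r$ put $p^\delta=(p,\delta)/(1+\delta)$ and $Q(\delta)=\sum_{\ell(\lambda)=k+1}c_\lambda s_\lambda(p^\delta)$. We claim that
\begin{equation}\label{eq:Q}
\liminf_{\delta\downarrow0}Q(\delta)/\delta\geq A .
\end{equation}

Let $\beta_{j\lambda}$ and $\beta'_{j\lambda}$ denote the values at $UpU^*$ and $Up^\delta U^*$. These states have $D^2=\delta+O(\delta^2)$, so Fatou's lemma gives $A\leq\liminf\E_UH^2/\delta$. Moreover
\begin{equation}\label{eq:split}
\E_UH^2\leq Q(\delta)+\sum_{j,\ \ell(\lambda)\leq k}\E_U\Big(\sqrt{\beta_{j\lambda}}-\sqrt{\beta'_{j\lambda}}\Big)^2 .
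\end{equation}
Each square is $O(\delta)$ uniformly in $U$, and $O(\delta^2)$ for generic $U$. So each expectation is $o(\delta)$.

To sum these terms we use the branching rule $s_\lambda(p,\delta)=\sum_m\delta^ms_{\lambda/(m)}(p)$. For $\ell(\lambda)\leq k$, Pieri's rule for $GL_k$ shows that $s_{\lambda/(m)}$ is the character of a subrepresentation of $V_\lambda\otimes\mathrm{Sym}^m((\C^k)^*)$. For small $\delta$, and uniformly in $\lambda$, this gives
\[
s_\lambda(p,\delta)\leq s_\lambda(p)\prod_i(1-\delta/p_i)^{-1}\leq(1+C_p\delta)s_\lambda(p).
\]
Both $\beta_{j\lambda}$ and $\beta'_{j\lambda}$ are at most the value at the unnormalized matrix $U(p,\delta)U^*$. Comparing each with that value and using \eqref{eq:avg}, we find
\[
\E_U|\beta_{j\lambda}-\beta'_{j\lambda}|\leq C_p'\,\delta\,(1+|\lambda|)\,c_{j\lambda}s_\lambda(p).
\]
This dominates the terms in \eqref{eq:split} and is summable by \eqref{eq:norm}. The sum in \eqref{eq:split} is therefore $o(\delta)$, which proves \eqref{eq:Q}.

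We draw two conclusions. First, if $\ell(\lambda)=k+1$, the last row of a semistandard tableau on $k+1$ letters contains only the last letter. Deleting its final box shows that $s_\lambda(p^\delta)\leq\delta\,s_{\lambda/(1)}(p^\delta)$. Applying \eqref{eq:Q} to these diagrams and Fatou's lemma to the others,
\begin{equation}\label{eq:up}
\liminf_{\delta\downarrow0}\Phi(p^\delta)\geq\Phi(p)+A .
\end{equation}
Second, subtract the first identity of \eqref{eq:norm} at $p$ from the same identity at $p^\delta$, and keep two terms of the branching rule. This gives
\[
\frac{Q(\delta)}\delta+\sum_{\ell(\lambda)\leq k}\frac{c_\lambda s_{\lambda/(1)}(p)}{(1+\delta)^{|\lambda|}}\leq\sum_\lambda c_\lambda s_\lambda(p)\frac{1-(1+\delta)^{-|\lambda|}}\delta\leq\tau_r .
\]
Hence $\Phi(p)+A\leq\tau_r$ whenever $k<r$. Since $\Phi\geq0$, induction on \eqref{eq:up} shows that the supremum of $\Phi$ over vectors with $r-1$ entries is at least $(r-2)A$. Thus $(r-1)A\leq\tau_r$.
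\end{proof}

\subsection{Proof of Theorem \ref{thm:fisher}}\label{pf:fisher}
\begin{proof}
We may assume $\eps<\frac12$. In Lemma \ref{lem:family}, choose recursively $\nu_k=(k+1+\sum_{j<k}\nu_j)/\eps$. At rank $k$ the cost is $\tau=(1+\eps)\nu_k$, which depends only on $k$ and $\eps$. The lemma gives
\[
\hat A\geq\frac{1/2-\eps}{1+\eps}\,\tau\geq\big(\tfrac12-2\eps\big)\tau,\qquad\hat B\leq\big(\tfrac12+\eps\big)\nu_k\leq\big(\tfrac12+\eps\big)\tau .
\]
Now replace $\eps$ by $\eps/2$. The optimality of $\frac12$ is Proposition \ref{prop:upper}(iii).
\end{proof}

\end{document}
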